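\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,times}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumptions}[theorem]{Assumptions}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rb}{\bar r}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title{\Large\bf An $\ell_1$-Merit Function SQP Method Using\\
Reduced Order Models of Nearly Minimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how large a reduced order model (ROM) must be, and how often it
must be rebuilt, in equality-constrained optimization. It gives a line-search sequential
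quadratic programming (SQP) method whose basis has a prescribed maximal size. The method
computes no sensitivities and needs none of the constants in the ROM error bounds. It
reaches accuracy $\eps$ with a number of full order solves that is within a factor
$O(\log(1/\eps))$ of the number of vectors computed by any ROM construction of half the
size that is sufficiently accurate at the same points, even one designed with hindsight.
The underlying basis update problem has a sharp threshold. If $r$ vectors approximate all
snapshots to a fraction $\eta$ of the tolerance and $\rb$ vectors are allowed, then the
number of updates needed is linear in $r$ for $\eta^2+r/(\rb+1)<1$ and at least
exponential in $\rb+1-r$ for $\eta^2+r/(\rb+1)>1$. The logarithmic factor and the
exponential lower bound are shown to be unavoidable for all deterministic ROM-based
optimization methods, including those that receive sensitivities of every order for free.
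\end{abstract}

\section{Introduction}

We determine how many basis vectors a reduced order model (ROM) needs in order to
accelerate equality-constrained optimization, and we give a line-search sequential
quadratic programming (SQP) method that uses nearly this number. The problem is
\begin{subequations}\label{eq:nlp}
\begin{align}
 \min\quad & f(x)=\widehat f(y(x);x),\\
 \text{s.t.}\quad & c(x)=\widehat c(y(x);x)=0,
\end{align}
\end{subequations}
with $x\in\real^n$ and $c(x)\in\real^m$, $m<n$. The state $y(x)\in\real^N$ is defined by
an expensive full order model (FOM) $R(y;x)=0$, typically a discretized partial
differential equation (PDE). A ROM seeks the state and the adjoints in a subspace
$V\subset\real^N$ of small dimension, which is built from FOM solutions, called snapshots,
while the optimization proceeds. The expense of this approach depends on the number of FOM
solves and on the dimension of $V$.

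Grundvig and Heinkenschloss \cite{GH} prove global convergence of an $\ell_1$-merit
function SQP method that only evaluates models and error bounds with unknown constants.
Their theory prescribes tolerances, and leaves open how to meet them economically. In their
computations, $V$ contains all previous states and adjoints and the current sensitivities,
so its dimension grows with the iteration count and with $n$. They conclude by asking for
other ROM constructions. We show that one simple construction is, up to a logarithmic
factor, as good as all others. Our results are the following.

\begin{enumerate}[i)]
\item With at most $2r$ basis vectors, our method finds an $\eps$-approximate KKT point
after $O(Q\log(1/\eps))$ FOM solves. Here $Q$ is the number of vectors computed by
\emph{any} construction that stores at most $r$ vectors and has a fixed, sufficiently small
relative error at the points visited (Theorem~\ref{thm:main}). That construction may use
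sensitivities or Krylov vectors, and it may know all future iterates. The constants do not
depend on $n$ or $N$.
\item There is an exact threshold for trading basis size against accuracy. On one side,
linearly many basis updates suffice. On the other, every deterministic update rule needs
exponentially many (Theorem~\ref{thm:threshold}).
\item The logarithm in i) and the exponential bound in ii) apply to all deterministic
ROM-based optimization methods, regardless of where these take snapshots and which
derivatives of the snapshots they use (Theorem~\ref{thm:lower}).
\end{enumerate}

Optimization with adaptively built ROMs is studied, e.g., in \cite{KV,Keil,Qian,YM,ZF}.
Basis vectors are removed without loss of convergence in \cite{BMV}. For simulation, bases
are reset in \cite{Carlberg} and tracked by incremental singular value decompositions in
\cite{Hedayat}. Calling the FOM only when an error estimate is too large is also
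established practice, see \cite{Haasdonk}. To our knowledge, none of these works bounds
the number of FOM solves for a basis of limited size. Greedy algorithms have rates that are
governed by Kolmogorov widths or entropy numbers \cite{Binev,DPW,LS}, and our volume
estimate descends from their analysis. However, they search the entire parameter domain,
and their bases only grow. Online column selection \cite{Bhaskara,WY} likewise keeps what
it selects, and is compared with one fixed subspace.

Our basis update uses the shrinkage step of the Frequent Directions sketch
\cite{GLPW,Liberty}, which was combined with a log-determinant potential in \cite{KCC}.
We add a scaling of each snapshot by its current approximation error and a restart test.
The comparison, phase by phase, with a smaller competitor that knows the future is modeled
on the analysis of paging \cite{ST}. The ratio $(\rb+1)/(\rb+1-r)$ in our threshold also
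appears in offline column selection in the Frobenius norm \cite{GS}. Our optimization lower
bound uses the chain function and resisting oracle of \cite{CDHS} and a cutoff similar to
the one in \cite{Arjevani}.

Section~\ref{sec:basis} analyzes the basis update without reference to optimization.
Section~\ref{sec:sqp} states the SQP method and bounds its number of FOM solves.
Section~\ref{sec:lower} contains the lower bounds.

\section{Reduced Bases of Bounded Size}\label{sec:basis}

Unless indicated otherwise, norms are Euclidean. For a discretized PDE, coordinates in
$\real^N$ should be thought of as orthonormal in the natural function space norm.

\subsection{Basis Update}

Let $\rb\ge1$ be the largest admissible basis size. The reduced space is $V=\range(B)$,
where $B\in\real^{N\times N}$ is symmetric positive semidefinite of rank at most $\rb$.
Algorithm~\ref{alg:update} incorporates a snapshot into $B$. If $B$ is stored by its
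nonzero eigenpairs, this takes $O(N\rb^2)$ operations.

\begin{algorithm}[htb]
\caption{Basis Update}\label{alg:update}
\begin{algorithmic}[1]
\REQUIRE $\rb$, $\vartheta\in(0,1)$, data $(B,j,D)$, initially $(0,0,0)$, and a snapshot
$w\notin V=\range(B)$.
\STATE Set $a=w/\dist(w,V)$ and $B^+=B+aa^T$. Let $P$ be the orthogonal projection onto
$\range(B^+)$.
\STATE If $B^+$ has rank $\rb+1$, let $\delta$ be its smallest positive eigenvalue.
Otherwise let $\delta=0$.
\STATE Set $B\leftarrow B^+-\delta P$, \ $j\leftarrow j+1$, \ $D\leftarrow D+(\rb+1)\delta$.
\label{line:shrink}
\STATE If $D>\vartheta j$, restart with $(B,j,D)\leftarrow(0,0,0)$.
\end{algorithmic}
\end{algorithm}

A \emph{phase} consists of the updates from the data $(0,0,0)$ up to and including the
next restart, if there is one.

A competing construction is described by a \emph{reference sequence} of subspaces
$U_1,U_2,\ldots$ of $\real^N$. Its \emph{size} is $\max_t\dim U_t$, and its \emph{cost} is
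\begin{equation}\label{eq:cost}
 Q=\sum_t q_t,\qquad q_t=\dim(U_{t-1}+U_t)-\dim U_{t-1},\qquad U_0=\{0\}.
\end{equation}
Thus each new vector costs one unit, however it is obtained, while recombining and
discarding vectors is free. By induction on $t$,
\begin{equation}\label{eq:dimsum}
 \dim(U_s+\dots+U_t)\le\dim U_s+q_{s+1}+\dots+q_t,\qquad 0\le s\le t.
\end{equation}
In particular, passing to a subsequence does not increase the cost.

\subsection{Number of Updates}

For $\beta>0$, $\vartheta\in(0,1)$, and $\Lambda\ge1$ define
\begin{equation}\label{eq:ell}
 h(\beta)=\beta-1-\log\beta,\qquad
 \ell=\ell(\vartheta,\Lambda)
 =\frac{2}{h(\vartheta)}\log\Big(1+\frac{2\Lambda^2}{\vartheta\,h(\vartheta)}\Big).
\end{equation}
With $h=h(\vartheta)>0$ we have $2/(\vartheta h)\ge2\exp(h)/h\ge\exp(h/2)$, and therefore
$\ell\ge1$.

The first lemma shows that phases are short, and that a restart proves that no small
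subspace approximates the snapshots of the phase.

\begin{lemma}\label{lem:phase}
Let $a_1,\ldots,a_j$ be the scaled snapshots in the first $j\ge1$ updates of a phase, and
suppose that $\|a_i\|\le\Lambda$ for all $i$.
\begin{enumerate}[i)]
\item If the $j$th update does not restart, then $j\le\ell\,\rb$.
\item Let $\eta>0$, and let $W$ be a subspace of dimension $q\le(\rb+1)(1-\eta^2/\vartheta)$
with $\dist(a_i,W)\le\eta$ for all $i$. Then the $j$th update does not restart, and
$j\le\ell q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ and $D$ be the values after line~\ref{line:shrink} of the $j$th update. In case i)
set $W=\range(B)$ and $q=\dim W\le\rb$. Let $\Pi$ be the orthogonal projection onto
$W^\perp$. We claim that in both cases
\begin{equation}\label{eq:trace}
 D+\tr(\Pi B)\le\vartheta j.
\end{equation}
In case i) this holds because $\Pi B=0$. In case ii) write
$B=\sum_i(a_ia_i^T-\delta_iP_i)$. If $\delta_i>0$, then $P_i$ has rank $\rb+1$, so
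$\tr(\Pi P_i)\ge\rb+1-q\ge(\rb+1)\eta^2/\vartheta$. Hence
\[
 0\le\tr(\Pi B)\le j\eta^2-D\eta^2/\vartheta .
\]
Multiplication by $\vartheta/\eta^2\ge1$ gives \eqref{eq:trace}. In particular
$D\le\vartheta j$, and there is no restart.

Now let $\kappa=1/\vartheta-1$ and follow $\log\det(I+\kappa B)$ through the phase. In each
update, the component of $a$ in the nullspace of the current $B$ has norm one. Adding
$aa^T$ therefore multiplies the determinant by
$1+\kappa a^T(I+\kappa B)^{-1}a\ge1+\kappa=1/\vartheta$. Subtracting $\delta P$ lowers at
most $\rb+1$ eigenvalues by $\delta$, and so lowers the log-determinant by at most
$\kappa(\rb+1)\delta$. After $j$ updates,
\[
 \log\det(I+\kappa B)\ge j\log(1/\vartheta)-\kappa D .
\]
In an orthonormal basis whose first $q$ vectors span $W$, Hadamard's inequality gives
\[
 \log\det(I+\kappa B)\le\sum_{i=1}^q\log(1+\kappa B_{ii})+\kappa\tr(\Pi B).
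\]
By \eqref{eq:trace} and $\kappa\vartheta=1-\vartheta$, the last sum is at least $jh$, where
$h=h(\vartheta)$. Thus $q\ge1$. Concavity of the logarithm, $\tr B\le j\Lambda^2$, and
$\log(1+st)\le\log(1+s)+t$ for $s,t\ge0$ imply
\[
 \frac{jh}{q}\le\log\Big(1+\frac{\kappa j\Lambda^2}{q}\Big)
 \le\log\Big(1+\frac{2\kappa\Lambda^2}{h}\Big)+\frac{jh}{2q}.
\]
Since $\kappa\le1/\vartheta$, it follows that $j\le\ell q$.
\end{proof}

\begin{theorem}\label{thm:update}
Apply Algorithm~\ref{alg:update} to snapshots $w_1,\ldots,w_K$, and let $V_t$ be the
reduced space just before the $t$th update. Let $U_1,\ldots,U_K$ be a reference sequence of
size at most $r$ and cost $Q$, and suppose that, for some $\eta>0$ and all $t$,
\[
 \|w_t\|\le\Lambda\dist(w_t,V_t),\qquad \dist(w_t,U_t)\le\eta\dist(w_t,V_t).
\]
Set $\mu=1-r/(\rb+1)$. If $\eta^2<\vartheta\mu$, then
\begin{equation}\label{eq:competitive}
 K\le\frac{2\ell}{\mu-\eta^2/\vartheta}\,Q .
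\end{equation}
If $\eta^2\le\vartheta\mu$ and all $U_t$ are equal, then $K\le\ell r$.
\end{theorem}

\begin{proof}
Let $q_*=(\rb+1)(1-\eta^2/\vartheta)$, so that $q_*-r=(\rb+1)(\mu-\eta^2/\vartheta)$. If
$W=U_1+\dots+U_K$ has dimension at most $q_*$, then by Lemma~\ref{lem:phase}~ii) there is
only one phase and $K\le\ell\dim W$. This proves the last assertion. Since $\dim W\le Q$ by
\eqref{eq:dimsum}, it also proves \eqref{eq:competitive} for $Q\le q_*$.

Let $Q>q_*$. If a phase $s,\ldots,t$ ends with a restart, then $\dim(U_s+\dots+U_t)>q_*$ by
Lemma~\ref{lem:phase}~ii), and $q_{s+1}+\dots+q_t>q_*-r$ by \eqref{eq:dimsum}. Hence the
number of phases is at most $1+Q/(q_*-r)\le2Q/(q_*-r)$. By Lemma~\ref{lem:phase}~i), each
has at most $\ell\rb+1\le\ell(\rb+1)$ updates.
\end{proof}

Truncation by proper orthogonal decomposition (POD) has no such guarantee. Suppose that
$\rb$ orthogonal snapshots of norm $\Lambda$ are followed by repetitions of a unit vector
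orthogonal to them. A reference sequence of size one and cost $\rb+1$ is exact. In
contrast, the $\rb$ leading POD modes of all computed snapshots miss the unit vector until
it has been computed about $\Lambda^2$ times.

\section{$\ell_1$-Merit Function SQP with ROMs of Bounded Size}\label{sec:sqp}

\subsection{Model Evaluation}

Write $(f_0,f_1,\ldots,f_m)=(f,c_1,\ldots,c_m)$, and number the components of
$(\widehat f,\widehat c)$ in the same way. A state and $m+1$ adjoints are collected in
$z=(y,p_0,\ldots,p_m)\in(\real^N)^{m+2}$. For such a tuple, $\|z\|$ and $\dist(z,V)$ denote
the maximum over its $m+2$ blocks. The error indicator is the residual
\[
 e(z;x)=\max\Big\{\|R(y;x)\|,\
 \max_{0\le i\le m}\|R_y(y;x)^Tp_i-\nabla_y\widehat f_i(y;x)\|\Big\}.
\]
A \emph{FOM solve} computes the exact state and adjoints $z(x)$, for which $e(z(x);x)=0$.
A \emph{ROM solve} computes an approximation $z_V(x)\in V^{m+2}$.

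Function values are approximated with the adjoint correction of \cite{BR},
\[
 L_i(z;x)=\widehat f_i(y;x)-p_i^TR(y;x),\qquad i=0,\ldots,m .
\]
Given $(z;x)$, set $\tilde f=L_0$, $\tilde g=\nabla_xL_0$, $\tilde c=(L_1,\ldots,L_m)^T$,
and let $\tilde J\in\real^{m\times n}$ have the rows $\nabla_xL_i^T$, $i\ge1$. For $z=z(x)$
these equal $f$, $\nabla f$, $c$, and $c'$. The model merit function and the criticality
measure are
\[
 \psi(z;x;\rho)=\tilde f+\rho\|\tilde c\|_1,\qquad
 \chi(x)=\Big(\min_\lambda\|\nabla f(x)-c'(x)^T\lambda\|^2+\|c(x)\|_1\Big)^{1/2},
\]
and $\tilde\chi$ is defined like $\chi$ from $\tilde g,\tilde J,\tilde c$. Given
$\eps\in(0,1]$, the goal is a point with $\chi(x)\le\eps$.

As in \cite{GH}, the required accuracy is relative to the criticality of the model. For a
parameter $\tau\in(0,1]$ we require
\begin{equation}\label{eq:tol}
 e(z;x)\le\tau\min\big\{1,\max\{\tilde\chi,\eps\}\big\}.
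\end{equation}
To \emph{evaluate at $x$} means the following. Compute $z_V(x)$, and return it if it
satisfies \eqref{eq:tol}. Otherwise solve the FOM, pass the block of $z(x)$ that is
farthest from $V$ to Algorithm~\ref{alg:update} with $\vartheta=1/2$, and return $z(x)$. In
both cases the returned tuple satisfies \eqref{eq:tol}.

\subsection{Algorithm}

Quantities with subscript $k$ are computed from $(z_k;x_k)$. Given a symmetric positive
definite matrix $H_k$, the step is the usual SQP step \cite{Han},
\begin{equation}\label{eq:kkt}
 \begin{bmatrix}H_k&-\tilde J_k^T\\ \tilde J_k&0\end{bmatrix}
 \begin{bmatrix}s_k\\ \lambda_{k+1}\end{bmatrix}
 =-\begin{bmatrix}\tilde g_k\\ \tilde c_k\end{bmatrix}.
\end{equation}
Algorithm~\ref{alg:sqp} compares merit values that may come from different ROMs and relies
on their telescoping sum, an idea taken from \cite{GH,YM}. Unknown constants are handled by
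halving $\tau$ when an iteration fails.

\begin{algorithm}[htb]
\caption{Line-Search SQP Algorithm with a Bounded Basis}\label{alg:sqp}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $c_1\in(0,1)$, $\eps\in(0,1]$, size bound $\rb$.
\ENSURE Point $x_k$ with $\chi(x_k)\le\eps$.
\STATE Set $\tau=\rho=1$ and $V=\{0\}$. Evaluate at $x_0$ to obtain $z_0$.
\FOR{$k=0,1,2,\ldots$}
\STATE If $\tilde\chi_k\le\eps/2$, solve the FOM at $x_k$, then stop if $\chi(x_k)\le\eps$
and go to line~\ref{line:refine} if not. \label{line:stop}
\STATE If $\sigma_{\min}(\tilde J_k)<\tau$, go to line~\ref{line:refine}. \label{line:rank}
\STATE Solve \eqref{eq:kkt}. Set $\rho\leftarrow\max\{\rho,\|\lambda_{k+1}\|_\infty+1\}$ and
$\Delta_k=\rho\|\tilde c_k\|_1-\tilde g_k^Ts_k$. \label{line:step}
\FOR{$\alpha=1,\frac12,\frac14,\ldots,\tau$}
\STATE Evaluate at $x=x_k+\alpha s_k$ to obtain $z$.
\STATE If $\psi(z;x;\rho)\le\psi(z_k;x_k;\rho)-c_1\alpha\Delta_k$, set
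$(z_{k+1};x_{k+1})=(z;x)$ and go to the next $k$.
\ENDFOR
\STATE Set $\tau\leftarrow\tau/2$ and $x_{k+1}=x_k$. Evaluate at $x_{k+1}$ to obtain
$z_{k+1}$. \label{line:refine}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence}

\begin{assumptions}\label{ass}
There are $M\ge1$ and a set $X\subset\real^n$ such that the following hold for all
$x\in X$.
\begin{enumerate}[i)]
\item The quantities $f(x_0)-f(x)$, $\|c(x)\|_1$, $\|\nabla f(x)\|$, $\|c'(x)\|$, and
$\|z(x)\|$ are at most $M$.
\item The gradients $\nabla f_i$ are $M$-Lipschitz on $X$, and $\sigma_{\min}(c'(x))\ge1/M$.
\item If $e=e(z;x)\le1$, then $|L_i(z;x)-f_i(x)|\le Me^2$ and
$\|\nabla_xL_i(z;x)-\nabla f_i(x)\|\le Me$ for all $i$.
\item For every subspace $V$, $\ \min\{1,e(z_V(x);x)\}\le M\dist(z(x),V)$.
\item The eigenvalues of $H_k$ lie in $[1/M,M]$, and $X$ contains $x_0$ and all segments
$[x_k,x_k+s_k]$.
\end{enumerate}
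\end{assumptions}

Parts i), ii), and v) are of the kind customary for line-search SQP methods. Since $z(x)$
is a stationary point of $L_i(\cdot\,;x)$, part iii) holds if the residual bounds the error
and $L_i$ has bounded second derivatives. Part iv) is quasi-optimality of the ROM. If $e$
is Lipschitz in $z$, it holds for ROMs that minimize $e$, and for Galerkin ROMs of
uniformly coercive problems. For Galerkin ROMs of noncoercive problems it is a restriction.

In this section, $C$ and all other constants depend only on $M$, $m$, and $c_1$. The
algorithm uses none of them. Assumptions~\ref{ass} are in force throughout. The next four
lemmas do not depend on how $V$ is updated.

\begin{lemma}\label{lem:chi}
There are constants $\bar e\in(0,1]$ and $C_1$ such that $x\in X$ and $e=e(z;x)\le\bar e$
imply $\sigma_{\min}(\tilde J)\ge1/(2M)$ and $|\tilde\chi-\chi(x)|\le C_1e$.
\end{lemma}

\begin{proof}
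The first claim follows from $\|\tilde J-c'(x)\|\le\sqrt mMe$. The minimizing multipliers
in $\chi$ and $\tilde\chi$ are then bounded by $C$. Inserting each into the other least
squares problem shows that the two minimal residual norms differ by at most $Ce$. Finally,
$\big|\|\tilde c\|_1^{1/2}-\|c(x)\|_1^{1/2}\big|\le\|\tilde c-c(x)\|_1^{1/2}\le\sqrt{mM}\,e$.
\end{proof}

\begin{lemma}\label{lem:tau}
There is a constant $\underline\tau>0$ such that $\tau\ge\underline\tau$, $\rho\le C$, and
$\|s_k\|\le C$ throughout Algorithm~\ref{alg:sqp}.
\end{lemma}

\begin{proof}
The pair $(z_k;x_k)$ satisfies \eqref{eq:tol} with the current $\tau$. Thus
$e_k=e(z_k;x_k)\le\tau\le1$, and $\tilde g_k$, $\tilde c_k$, $\tilde J_k$ are bounded. In
line~\ref{line:step} we have $\sigma_{\min}(\tilde J_k)\ge\min\{\bar e,1/(2M)\}$, by
line~\ref{line:rank} if $\tau>\bar e$ and by Lemma~\ref{lem:chi} otherwise. Together with
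the bounds on $H_k$, this bounds the solution of \eqref{eq:kkt}, and hence $\rho$, by $C$.

It remains to show that line~\ref{line:refine} is not reached when $\tau$ is below a
constant. Let $\tau\le\min\{\bar e,1/(2M),1/(2C_1)\}$. By Lemma~\ref{lem:chi}, every
evaluation satisfies $|\tilde\chi-\chi|\le\frac12\max\{\tilde\chi,\eps\}$, and therefore
\begin{equation}\label{eq:etrue}
 e(z;x)\le2\tau\max\{\chi(x),\eps\}.
\end{equation}
Moreover, $\tilde\chi_k\le\eps/2$ implies $\chi(x_k)\le\eps$, so neither
line~\ref{line:stop} nor line~\ref{line:rank} leads to line~\ref{line:refine}.

Consider the line-search, in which $\tilde\chi_k>\eps/2$. From \eqref{eq:kkt},
$\tilde g_k^Ts_k=-s_k^TH_ks_k-\lambda_{k+1}^T\tilde c_k$ and
$\tilde\chi_k^2\le\|H_ks_k\|^2+\|\tilde c_k\|_1$. Hence, for any value of $\tau$,
\begin{equation}\label{eq:Delta}
 \Delta_k\ge s_k^TH_ks_k+\|\tilde c_k\|_1,\qquad
 \max\{\|s_k\|^2,\ \tilde\chi_k^2,\ \eps^2/4\}\le M\Delta_k .
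\end{equation}
By \eqref{eq:tol}, $e_k\le C\tau\Delta_k^{1/2}$. At the last trial point $x=x_k+\tau s_k$,
Taylor expansion, Assumption~\ref{ass}~iii), and $\tilde J_ks_k=-\tilde c_k$ give
\begin{equation}\label{eq:taylor}
 |f(x)-\tilde f_k-\tau\tilde g_k^Ts_k|+\|c(x)-(1-\tau)\tilde c_k\|_1
 \le C(e_k+\tau\|s_k\|)^2\le C\tau^2\Delta_k .
\end{equation}
In particular $\|c(x)\|_1\le C\Delta_k$. Also,
\[
 \|\nabla f(x)-c'(x)^T\lambda_{k+1}\|\le\|H_ks_k\|+C(e_k+\|s_k\|)\le C\Delta_k^{1/2}.
\]
Thus $\chi(x)\le C\Delta_k^{1/2}$, and by \eqref{eq:etrue} the tuple $z$ returned at $x$
has $e(z;x)\le C\tau\Delta_k^{1/2}$. Assumption~\ref{ass}~iii) and \eqref{eq:taylor} yield
\[
 \psi(z;x;\rho)\le f(x)+\rho\|c(x)\|_1+C\tau^2\Delta_k
 \le\psi(z_k;x_k;\rho)-\tau\Delta_k+C\tau^2\Delta_k .
\]
If $C\tau\le1-c_1$, the line-search therefore succeeds at the latest with $\alpha=\tau$.
\end{proof}

Let $\xi_1,\xi_2,\ldots$ be the points at which the algorithm evaluates, in order. The
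count in the next lemma is the one known for SQP with exact functions \cite{COR}.

\begin{lemma}\label{lem:length}
Algorithm~\ref{alg:sqp} stops after at most $C\eps^{-2}$ evaluations. The polygon through
$\xi_1,\xi_2,\ldots$ lies in $X$ and has length at most $C/\eps$.
\end{lemma}

\begin{proof}
Let $\rho_k$ be the value of $\rho$ at the start of iteration $k$, and let
$E_k=\psi(z_k;x_k;\rho_k)$. Then $|E_k-f(x_k)|\le C$, so $E_0-E_k\le C$.
Line~\ref{line:refine} is reached at most $\log_2(1/\underline\tau)$ times, and each time
$E_{k+1}\le E_k+C$. After a successful line-search,
\[
 E_{k+1}\le E_k+C(\rho_{k+1}-\rho_k)-c_1\underline\tau\Delta_k .
\]
Summation gives $\sum\Delta_k\le C$ over the successful iterations. By \eqref{eq:Delta},
$\Delta_k\ge\eps^2/(4M)$ and $\|s_k\|\le2M\Delta_k/\eps$. So there are at most $C\eps^{-2}$
successful iterations, and the sum of their $\|s_k\|$ is at most $C/\eps$. Each iteration
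makes at most $C$ evaluations. Its part of the polygon lies in $[x_k,x_k+s_k]$ and has
length at most $2\|s_k\|$. The unsuccessful iterations add at most $C$ to the length.
\end{proof}

\subsection{Number of FOM Solves}

The link to Section~\ref{sec:basis} is that the FOM is only called when the reduced space
really is inaccurate.

\begin{lemma}\label{lem:miss}
There is a constant $\gamma>0$ such that, whenever $z_V(x)$ violates \eqref{eq:tol} in
Algorithm~\ref{alg:sqp},
\[
 \dist(z(x),V)\ge2\gamma\max\{\chi(x),\eps\}.
\]
\end{lemma}

\begin{proof}
Let $e=e(z_V(x);x)$. By Assumption~\ref{ass}~iv) it suffices to show
$\max\{\chi(x),\eps\}\le C\min\{1,e\}$. If $e\ge\min\{\bar e,\underline\tau\}$, this holds
because $\chi$ is bounded on $X$. Otherwise $e<\tau$, so the violation of \eqref{eq:tol}
means $e>\tau\max\{\tilde\chi,\eps\}$. Lemma~\ref{lem:chi} then gives
$\max\{\chi(x),\eps\}\le(1/\underline\tau+C_1)e$.
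\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass} hold. Algorithm~\ref{alg:sqp} uses reduced spaces of dimension at
most $\rb$ and returns a point with $\chi\le\eps$. Let $1\le r\le\rb$ and
$\mu=1-r/(\rb+1)$. For every reference sequence of size at most $r$ and cost $Q$ that
satisfies
\begin{equation}\label{eq:ref}
 \dist(z(\xi_t),U_t)\le\gamma\sqrt\mu\,\max\{\chi(\xi_t),\eps\}\qquad\text{for all }t,
\end{equation}
the number of FOM solves is at most
\[
 C+C\mu^{-1}Q\log(2/\eps).
\]
If \eqref{eq:ref} holds with all $U_t$ equal, it is at most $Cr\log(2/\eps)$.
\end{theorem}

\begin{proof}
Termination is Lemma~\ref{lem:length}. Line~\ref{line:stop} causes at most
$1+\log_2(1/\underline\tau)$ FOM solves. Every other FOM solve occurs at some $\xi_t$ and
passes one snapshot $w$ to Algorithm~\ref{alg:update}. By Lemma~\ref{lem:miss} and
\eqref{eq:ref},
\[
 \|w\|\le\frac{M}{2\gamma\eps}\dist(w,V),\qquad
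 \dist(w,U_t)\le\frac{\sqrt\mu}{2}\dist(w,V).
\]
Apply Theorem~\ref{thm:update} to the corresponding subsequence of the $U_t$, with
$\vartheta=1/2$ and $\eta=\sqrt\mu/2$. Then $\mu-\eta^2/\vartheta=\mu/2$ and
$\ell\le C\log(2/\eps)$.
\end{proof}

The theorem holds for all reference sequences simultaneously, and $\mu>1/2$ if $\rb\ge2r$.
The following two corollaries have hypotheses on the problem only. The first shows that a
nearly minimal size can be found without prior knowledge.

\begin{corollary}\label{cor:doubling}
Let Assumptions~\ref{ass} hold. Suppose that a subspace $U$ of dimension $r\ge1$ satisfies
$\dist(z(x),U)\le\gamma\max\{\chi(x),\eps\}$ for all $x\in X$. Run Algorithm~\ref{alg:sqp}
with $\rb=1$ initially, and double $\rb$ at each restart. Then all reduced spaces have
dimension less than $4r$, and the number of FOM solves is at most $Cr\log(2/\eps)$.
\end{corollary}

\begin{proof}
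By Lemma~\ref{lem:miss}, all scaled snapshots are within $\eta=1/2$ of $U$. By
Lemma~\ref{lem:phase}~ii), a restart implies $r>(\rb+1)/2$. Thus all values of $\rb$ are
less than $4r$, and their sum is less than $8r$. By Lemma~\ref{lem:phase}~i), each phase
has at most $2\ell\rb$ updates.
\end{proof}

The second corollary concerns sensitivities. Algorithm~\ref{alg:sqp} never computes them,
but it obtains their benefit, with $n$ replaced by their numerical rank $q$. No single
small subspace needs to be accurate on all of $X$.

\begin{corollary}\label{cor:sens}
Let Assumptions~\ref{ass} hold, and let the derivative $z'$ be $M$-Lipschitz on $X$.
Suppose that for each $x\in X$ there is a subspace $S(x)$ of dimension at most $q$, where
$q\ge1$, with $\dist(z'(x)v,S(x))\le\sigma\|v\|$ for all $v\in\real^n$. If
$\rb\ge2(q+m+2)$, the number of FOM solves in Algorithm~\ref{alg:sqp} is at most
\[
 C\big(q+\sqrt q\,\eps^{-3/2}+\sigma\eps^{-2}\big)\log(2/\eps).
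\]
\end{corollary}

\begin{proof}
We construct a reference sequence that refreshes sensitivities less often than states, as
is done with Hessians in \cite{DCJ}. Let
\[
 l_1=\sqrt{q\eps},\qquad
 l_2=\min\Big\{1,\frac{\gamma}{2M}\Big\}\frac{\eps}{\sigma+l_1}\le l_1 .
\]
Parametrize the polygon of Lemma~\ref{lem:length} by arc length. For $i=1,2$, let $\xi_t^i$
be the last point, up to and including $\xi_t$, whose parameter is a multiple of $l_i$. Let
$U_t$ be spanned by $S(\xi_t^1)$ and the blocks of $z(\xi_t^2)$. The arc from $\xi_t^2$ to
$\xi_t$ has length at most $l_2$ and stays within $l_1$ of $\xi_t^1$. Integration of $z'$
along it gives
\[
 \dist(z(\xi_t),U_t)\le(\sigma+Ml_1)\,l_2\le\gamma\eps/2 .
\]
Hence \eqref{eq:ref} holds with $r=q+m+2$. By Lemma~\ref{lem:length},
\[
 Q\le q\Big(1+\frac{C}{\eps l_1}\Big)+(m+2)\Big(1+\frac{C}{\eps l_2}\Big)
 \le C\big(q+\sqrt q\,\eps^{-3/2}+\sigma\eps^{-2}\big),
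\]
and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section let $1\le r\le\rb$, $\eta\in(0,1]$, and $\Lambda\ge1$, and define
\begin{equation}\label{eq:beta}
 \beta=\frac{\rb+1}{\rb+1-r}\,\eta^2,\qquad
 j_*=\left\lfloor\frac{\log(1+\Lambda^2/\eta^2)}{\log(1+1/\eta^2)}\right\rfloor\ge1 .
\end{equation}
Note that $\beta<1$ if and only if $\eta^2+r/(\rb+1)<1$.

\subsection{Basis Update Rules}

\begin{lemma}\label{lem:adversary}
Let $T\ge1$ and $N\ge\rb+T+2$ be integers, and suppose that one of the following holds:
\begin{enumerate}[a)]
\item $T\le rj_*$;
\item $\beta>1$ and $T<\exp\big((\rb+1-r)h(\beta)/2\big)$;
\item $\eta=1$.
\end{enumerate}
If subspaces $V_1,\ldots,V_T\subset\real^N$ of dimension at most $\rb$ are presented one at
a time, then each $V_t$ can be answered with a unit vector $\nu_t\perp V_t$ and a vector
$w_t$ such that $w_t^T\nu_t=1$, $\|w_t\|\le\Lambda$, and $w_1,\ldots,w_T$ all lie within
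$\eta$ of one subspace $U$ of dimension at most $r$.
\end{lemma}

\begin{proof}
a) Choose $\nu_t$ orthogonal to $V_t$ and to $\nu_1,\ldots,\nu_{t-1}$. Split the indices
into at most $r$ consecutive blocks of length at most $j_*$. Within a block, numbered
$1,\ldots,j'$, set $w_1=\nu_1$ and $w_j=bw_{j-1}+\nu_j$, where $b=(1+\eta^{-2})^{1/2}$.
Then $w_j^T\nu_j=1$, $\|w_j\|^2=\eta^2(b^{2j}-1)\le\Lambda^2$, and
\[
 \|w_j-b^{\,j-j'}w_{j'}\|^2=\sum_{i=j+1}^{j'}b^{2(j-i)}\le\frac1{b^2-1}=\eta^2 .
\]
Let $U$ be spanned by the last vectors of the blocks.

b), c) Fix a subspace $Y$ of dimension $\rb+1$, and let $w_t=\nu_t$ be a unit vector in
$Y\cap V_t^\perp$. If $\eta=1$, take $U=\{0\}$. Otherwise we use \cite[Lemma~2.2]{DG}: for
$k<d$ and $\beta>1$, the projection of a fixed unit vector in $\real^d$ onto a uniformly
random $k$-dimensional subspace has squared norm at least $\beta k/d$ with probability at
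most $\exp(-kh(\beta)/2)$. After all $w_t$ are chosen, draw an $r$-dimensional
$U\subset Y$ uniformly at random, and apply this bound to $Y\cap U^\perp$. Here $d=\rb+1$,
$k=\rb+1-r$, and $\beta k/d=\eta^2$. The probability that some $w_t$ has distance at least
$\eta$ from $U$ is at most $T\exp(-kh(\beta)/2)<1$.
\end{proof}

Consider any deterministic rule that, knowing $w_1,\ldots,w_{t-1}$, selects a subspace
$V_t$ of dimension at most $\rb$. The rule \emph{fails} at step $t$ if
$\dist(w_t,V_t)\ge1$. Let $K_*$ be the smallest number of failures that a rule can
guarantee, for all $N$, over all sequences with $\|w_t\|\le\Lambda$ that lie within $\eta$
of some $r$-dimensional subspace.

\begin{theorem}\label{thm:threshold}
With $h$ and $\ell$ from \eqref{eq:ell},
\begin{align*}
 rj_*\le K_*&\le r\,\ell(\beta,\Lambda) &&\text{if }\beta<1,\\
 K_*&\ge\exp\big((\rb+1-r)h(\beta)/2\big)-1 &&\text{if }\beta>1 .
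\end{align*}
\end{theorem}

\begin{proof}
The vectors in Lemma~\ref{lem:adversary} satisfy $\dist(w_t,V_t)\ge w_t^T\nu_t=1$, which
gives the lower bounds. For the upper bound, call Algorithm~\ref{alg:update} with
$\vartheta=\beta$ at each failure, and use the last assertion of Theorem~\ref{thm:update}.
\end{proof}

For example, let $\rb=2r$ and fix $\eta$ and $\Lambda$. Then $K_*$ grows linearly in $r$ if
$\eta<1/\sqrt2$, and at least exponentially if $\eta>1/\sqrt2$. For $\rb\ge2r$ and
$\eta\le1/2$, both $j_*$ and $\ell(\beta,\Lambda)$ are within absolute constant factors of
$\log(\Lambda/\eta)/\log(1/\eta)$, so the two bounds in the first line match.

\subsection{Optimization Methods}

An optimization method has more freedom than an update rule. It chooses its own iterates,
it need not enforce a tolerance, and it may predict future snapshots from derivatives. We
show that the lower bounds persist.

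A \emph{ROM-based method with size bound $\rb$} is a deterministic procedure that works in
rounds. In round $t$ it selects an arbitrary subspace $V_t\subset\real^N$ of dimension at
most $\rb$ and makes ROM queries. It ends the round with one FOM query or by returning a
point.
\begin{itemize}
\item A \emph{ROM query} at $x$ reveals, for $\xi$ near $x$, the functions
$\widehat f(\cdot\,;\xi)$, $\widehat c(\cdot\,;\xi)$, $R_y(\cdot\,;\xi)$ and, for all
$y\in V_t$, the norm of $R(y;\xi)$ and its orthogonal projection onto $V_t$.
\item A \emph{FOM query} at $x$ reveals, in addition, all of $R(\cdot\,;\xi)$ for $\xi$
near $x$.
\end{itemize}
``Near $x$'' means that the answer is the germ at $x$, so data that agree in some
neighborhood of $x$ give the same answer. ROM queries determine Galerkin and minimum
residual ROMs and their error indicators. A FOM query determines the state, the adjoints,
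and their sensitivities of all orders. Algorithm~\ref{alg:sqp} with such a ROM and, e.g.,
$H_k=I$ is a method of this kind.

\begin{theorem}\label{thm:lower}
There is an absolute constant $M_0$ with the following property. Let $T$ and $N$ be as in
Lemma~\ref{lem:adversary}, and let $\eps>0$ satisfy $\eps\Lambda\le1$ and
$\eps^2\Lambda T\le1$. Let $S\ge1$ and $n\ge(S+1)T+1$. For every ROM-based method with size
bound $\rb$ that submits at most $S$ points per round, there is a problem \eqref{eq:nlp}
with $m=1$ and $x_0=0$ such that
\begin{enumerate}[i)]
\item Assumptions~\ref{ass}~i)--iv) hold for the Galerkin ROM with $M=M_0$ and
$X=\{x:|c(x)|\le1\}$;
\item a subspace $U$ of dimension at most $r$ satisfies $\dist(z(x),U)\le\eta\eps$ for all
$x\in\real^n$;
\item the method does not return a point with $\chi\le\eps$ before it has made $T$ FOM
queries.
\end{enumerate}
\end{theorem}

\begin{proof}
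The objective will be a chain of $T$ links. The slope that leads into link $t$ is carried
by a component of the state that is invisible from $V_t$. In this proof, ``bounded'' means
bounded by an absolute constant.

\emph{The chain.} Let $\Psi(s)=0$ for $s\le1/2$ and $\Psi(s)=\exp(1-(2s-1)^{-2})$ for
$s>1/2$, and let $\Phi(s)=\int_{-\infty}^s\exp((1-u^2)/2)\,du$. With $v_0=1$, set
\[
 \Gamma(s,s')=\Psi(-s)\Phi(-s')-\Psi(s)\Phi(s'),\qquad
 G(v)=\sum_{t=1}^T\Gamma(v_{t-1},v_t),\quad v\in\real^T .
\]
By \cite[Lemmas~1 and~2]{CDHS}, $\Gamma$ is smooth, it is bounded together with its first
and second derivatives, and $\|\nabla G(v)\|>1$ whenever $v_T=0$. Moreover,
$\Gamma(s,\cdot)=0$ for $|s|\le1/2$. For orthonormal vectors
$u_0,u_1,\ldots,u_T\in\real^n$, define
\[
 v_t=\frac{u_t^Tx}{\eps\Lambda}\quad(1\le t\le T),\qquad
 f(x)=\eps^2\Lambda\,G(v),\qquad c(x)=u_0^Tx .
\]
Since $\eps^2\Lambda T\le1$, $\Lambda\ge1$, and $\nabla^2G$ is tridiagonal, $f$, $\nabla f$,
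and $\nabla^2f$ are bounded. Since $\nabla f\perp u_0$,
\begin{equation}\label{eq:notcritical}
 \chi(x)\ge\|\nabla f(x)\|>\eps\qquad\text{if }u_T^Tx=0 .
\end{equation}

\emph{The state equation.} Fix a smooth $\zeta:\real\to[0,1]$ that is zero on $[-1/4,1/4]$
and one outside $(-1/2,1/2)$. Define
\begin{align*}
 \omega_t&=\zeta(v_{t-1})\prod_{l=t}^T\cos\theta_l,\qquad
 \theta_l=\frac\pi2\zeta(4v_l),\\
 \varphi_t&=\eps\Lambda\Big(\Gamma(v_{t-1},v_t)
   -\Gamma\big(v_{t-1},v_t\zeta(v_t/\delta)\big)\Big).
\end{align*}
On the support of $\omega_t$ we have $|v_{t-1}|\ge1/4$ and $|v_l|\le1/8$ for all $l\ge t$.
Hence these supports are pairwise disjoint. The gradient $\nabla_v\omega_t$ is bounded,
because $\sum_l\sin^2\theta_l\prod_{l'\ne l}\cos^2\theta_{l'}\le1$. The gradient
$\nabla_x\varphi_t$ is bounded uniformly in $\delta>0$. Since
$|v_t-v_t\zeta(v_t/\delta)|\le\delta/2$, we can fix $\delta$ so small that
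$|\varphi_t|\le\eta\eps/2$.

Let $\nu_t,w_t$ be the vectors from Lemma~\ref{lem:adversary}, and let $\nu_t'$ be a unit
vector orthogonal to $V_t$, $\nu_t$, and $w_t$. Set
\[
 \bar y(x)=\sum_{t=1}^T\omega_t\Big(\varphi_t\nu_t
   +\sqrt{\eta^2\eps^2-\varphi_t^2}\;\nu_t'\Big),\qquad
 \bar p(x)=\eps\sum_{t=1}^T\omega_tw_t .
\]
Both maps have bounded Jacobians, since the supports are disjoint, $\|w_t\|\le\Lambda$, and
$\eta\le\Lambda$. Furthermore,
\begin{equation}\label{eq:products}
 \|\bar y\|=\eta\eps\sum_t\omega_t,\qquad
 \bar p^T\bar y=\eps\sum_t\omega_t^2\varphi_t .
\end{equation}
The problem is
\[
 R(y;x)=y-\bar y(x),\qquad
 \widehat f(y;x)=f(x)+\bar p(x)^T\big(y-\bar y(x)\big),\qquad
 \widehat c(y;x)=u_0^Tx .
\]
Its solution tuple is $z(x)=(\bar y(x),\bar p(x),0)$, which has norm at most one and
satisfies ii). We have $e(z;x)=\|z-z(x)\|$, and the Galerkin ROM is the blockwise orthogonal
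projection. Finally,
\[
 L_0-f=(\bar p-p_0)^T(y-\bar y),\qquad L_1-c=-p_1^T(y-\bar y),
\]
which gives the error bounds of Assumption~\ref{ass}~iii). This proves i).

\emph{What a query reveals.} Consider a small neighborhood of a point that is orthogonal to
$u_t,\ldots,u_T$. There $\Gamma(v_{l-1},v_l)=0$ and $\omega_l=0$ for $l>t$, and
$\omega_1,\ldots,\omega_t$ depend only on $v_1,\ldots,v_{t-1}$. Moreover,
$\zeta(v_t/\delta)=0$, and $\omega_t=\zeta(v_{t-1})$ equals one wherever
$\Gamma(v_{t-1},\cdot)\ne0$. By \eqref{eq:products},
\[
 f-\bar p^T\bar y=\eps^2\Lambda\Big(\sum_{l<t}\Gamma(v_{l-1},v_l)+\Gamma(v_{t-1},0)\Big)
 -\eps\sum_{l<t}\omega_l^2\varphi_l .
\]
Thus $f-\bar p^T\bar y$, $\bar p$, and $\|\bar y\|$ depend only on $v_1,\ldots,v_{t-1}$. The
same is true of the projection of $\bar y$ onto $V_t$, because $\nu_t,\nu_t'\perp V_t$.
Together with $c$, these quantities determine the answer to a ROM query in round $t$. This
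answer therefore involves only $u_0,\ldots,u_{t-1}$ and the vectors $\nu_l,\nu_l',w_l$ with
$l\le t$. The answer to a FOM query involves $u_t$ in addition.

\emph{Choice of the vectors.} Fix $u_0$ and run the method. When it selects $V_t$, choose
$\nu_t,w_t,\nu_t'$ as above. Answer each ROM query of the round as if the query point were
orthogonal to $u_t,\ldots,u_T$. When the method submits the last point of the round, choose
a unit vector $u_t$ orthogonal to $u_0,\ldots,u_{t-1}$ and to all points submitted so far.
This is possible because $n>(S+1)T$. Then answer the FOM query. If the method returns a
point in a round $t\le T$, choose the remaining vectors in the same way with $V_l=\{0\}$
for $l>t$. Every point submitted in round $t$ is orthogonal to $u_t,\ldots,u_T$, so all
answers are correct for the final problem. By \eqref{eq:notcritical}, a point returned in
one of the first $T$ rounds has $\chi>\eps$. This proves iii).
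\end{proof}

On these problems the Galerkin ROM reproduces the constraint exactly, so
Algorithm~\ref{alg:sqp} stays in $X$. Theorems~\ref{thm:main} and~\ref{thm:lower} thus give
three regimes for problems whose states and adjoints lie within $\eta\eps$ of an
$r$-dimensional subspace.
\begin{itemize}
\item If $\beta\le\gamma^2$, then $O(r\log(2/\eps))$ FOM solves suffice. For fixed $\eta$
and $r\log(2/\eps)\le1/\eps$, case a) with $\Lambda=1/\eps$ shows that this order is
optimal, however large $\rb$ is.
\item If $\beta>1$, case b) with $\Lambda=1$ shows that at least
$\min\{\eps^{-2},\exp((\rb+1-r)h(\beta)/2)\}-1$ FOM solves are needed in the worst case.
This can happen for $\eta\ll1$, e.g., for $\rb=r$ and $\eta=r^{-1/4}$. Hence the existence
of a very accurate ROM of a given size does not make that size sufficient.
\item If $\eta=1$, case c) with $\Lambda=1$ shows that $\lfloor\eps^{-2}\rfloor$ FOM solves
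are needed in the worst case. This matches Lemma~\ref{lem:length} and is the order attained
without any ROM.
\end{itemize}

\section{Conclusions}

We have given an $\ell_1$-merit function SQP method whose reduced basis has bounded size and
is built only from states and adjoints. Up to one logarithmic factor, it needs no more FOM
solves than the number of vectors computed by any sufficiently accurate construction of half
the size. The logarithm cannot be removed, even with free sensitivities, and below a
threshold size the worst-case number of FOM solves becomes exponential, until it reaches
the order needed without a ROM.

Several questions remain. The threshold is exact for basis update rules, but for
optimization methods it is located only up to the constant $\gamma$. The lower bounds
concern deterministic methods, and the problems in Theorem~\ref{thm:lower} do not have the
uniformly Lipschitz sensitivities assumed in Corollary~\ref{cor:sens}. We have counted FOM
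solves and basis vectors rather than arithmetic operations. A sensitivity that reuses a
factorization is cheaper than a nonlinear solve, and inexpensive residual norms require
affine or polynomial structure, or hyperreduction. How these effects balance in practice
calls for numerical experiments, which this paper does not contain.

\end{document}
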